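# Learning with Non-Randomized Policies in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite Markov decision process with known discounted costs, feasible expectation constraints, and unknown transition probabilities is operated for $N$ episodes, each under a non-randomized policy. Every episode is charged for its excess cost or constraint violation, and episodes cannot offset one another. For $s$ states and $K$ state-action pairs, the minimax regret is shown to be
$$\min\{\sqrt{sKN},\ K^{1/3}N^{2/3}\},$$
up to logarithmic factors and a power of the effective horizon. The upper bound needs no simulator, allows a separate discount factor for each criterion, and is polylogarithmic in the number of constraints. The lower bound holds with one constraint and any common discount factor of at least $1/2$, provided that $s$ and $N/K$ exceed an absolute constant. With randomized policies and a fixed number of constraints, regret $\sqrt{KN}$ is attainable up to the same factors.

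## 1 Introduction

This paper studies how well a constrained Markov decision process (MDP) can be controlled when its transition probabilities are unknown and randomized policies may not be used. For a known model, Chen and Feinberg [4], building on [3], constructed optimal non-randomized policies by dynamic programming. Their motivation was applications in which randomization is prohibited. Such a prohibition also applies while the system is being learned, and we determine what it then costs.

The system is restarted $N$ times. The regret is the sum, over these episodes, of the amounts by which the policies used fail to be feasible and optimal. Put
$$\psi(s,K,N)=\min\{\sqrt{sKN},\ K^{1/3}N^{2/3}\}.$$
Ignore logarithms and powers of the effective horizon. Theorem 1 shows that non-randomized policies achieve regret $\psi$ in every feasible problem, with any number of constraints. Theorem 3 shows that $\psi$ cannot be improved in the worst case, already for one constraint, when the discount factor is at least $1/2$ and $s$ and $N/K$ are large enough. Theorem 2 shows that randomized policies achieve $\sqrt{mKN}$ with $m$ constraints. Thus, for one constraint and $s\ge (N/K)^{1/3}$, the prohibition raises the exponent of $N$ from $1/2$ to $2/3$.

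The difficulty can be seen in the optimality equations of [4], which choose a separate constraint threshold for each next state. Without randomization, meeting a threshold is a subset-sum problem in the transition probabilities, and a solution for an estimated model may exploit their individual errors. We therefore do not use that solution as it stands. After each unlikely transition it is abandoned, with a suitable probability, in favor of Lagrangian policies. Since only unlikely transitions are involved, these random decisions can be fixed in advance with little effect on any criterion.

Regret without cancellation was studied for randomized policies in [5,14], and the $\sqrt{sKN}$ part of Theorem 1 follows the optimistic argument of [5]. The number of observations needed to find one good randomized policy is studied in [15] with a simulator and in [10] without one. For non-randomized policies, [13] gives an approximation scheme for known models, and [11] considers chance constraints with a simulator. Related questions arise in supervised learning. Random rounding on points of small probability is used in [9], and a statistical cost of deterministic prediction is proved in [12]. To our knowledge, the minimax regret of non-randomized policies has not been determined before. Other borrowed techniques are credited where they are used.

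The results concern regret rather than running time. We do not determine the optimal power of the horizon.

## 2 Model Description and Regret

Let $(S,A,q,A(\cdot))$ be a finite MDP with $s$ states, $K$ admissible state-action pairs, and initial state $x_0$. Let $G$ be the set of non-randomized history-dependent policies. For $i=0,\dots,m$, where $m\ge1$, we are given costs $d_i(x,u)\in[0,1]$ and discount factors $\beta_i\in(0,1)$. Put $H=1/(1-\max_i\beta_i)$ and
$$J_i^g=E^g_{x_0}\sum_{t\ge0}\beta_i^td_i(x_t,u_t).$$
A policy is feasible if $J_i^g\le\kappa_i$ for $i=1,\dots,m$. Assume that $G$ contains a feasible policy, and let $V$ be the infimum of $J_0^g$ over the feasible $g\in G$. The loss of a policy is
$$\ell(g)=\max\{0,\ J_0^g-V,\ J_1^g-\kappa_1,\dots,J_m^g-\kappa_m\}.\tag{1}$$

A learner knows $N\ge2$ and all the data except $q$. Before episode $k$ it selects $g_k\in G$, and it then observes a trajectory of $g_k$ from $x_0$. Its regret is $\mathcal R_N=\sum_{k\le N}\ell(g_k)$.

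The learner may toss coins when selecting $g_k$. This does not reintroduce randomized policies, because (1) is evaluated at the policy actually selected. A lottery between a costly policy and an infeasible one incurs a loss whichever is drawn.

Throughout, $C$ denotes an absolute constant whose value may change, and $C_0,\dots,C_3$ are sufficiently large absolute constants, chosen in this order. Put
$$L=\ln(2HKN(m+1)),\quad T=\lceil H\ln(HN)\rceil,\quad Z=KT,\quad \Lambda=\log_2(ZN(m+1)).$$
Then $T\le CHL$ and $\Lambda\le CL$. Our learners use only the first $T$ transitions of an episode.

A *cell* is a triple $z=(t,x,u)$ with $0\le t<T$ and $u\in A(x)$. There are $Z$ cells. Define $c^i(z)=\beta_i^td_i(x,u)/T$. For a kernel $p(\cdot|z)$, a function $f$ on $S$, and a function $c$ on cells, write
$$pf(z)=\sum_yp(y|z)f(y),\qquad F_p^g(c)=E_p^g\sum_{t<T}c(z_t).$$

Fix a feasible $g^*\in G$ with $J_0^{g^*}\le V+1/N$. Put $\bar\kappa_0=F_q^{g^*}(c^0)$ and $\bar\kappa_i=\kappa_i/T$ for $i\ge1$. The discounted costs from time $T$ on total at most $1/N$. Hence
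$$\ell(g)\le T\bar\ell(g)+2/N,\quad\text{where}\quad\bar\ell(g)=\max_{0\le i\le m}\big(F_q^g(c^i)-\bar\kappa_i\big)_+\le1.\tag{2}$$

If the $j$th visit to a cell is charged $j^{-1/2}$, then by the Cauchy–Schwarz inequality the total charge in $N$ episodes is at most
$$2\sqrt{ZNT}.\tag{3}$$

## 3 Exploration and Estimation

In this section we estimate the value functions of all convex combinations of the costs. Fix an accuracy $\eta\in(0,1]$, let
$$M=\lceil C_2\Lambda^7T^7Z/\eta^2\rceil,$$
and assume that $2M\le N$. The first lemma applies optimistic Q-learning [8], in the staged form of [18], to pure exploration, as in [16].

**Lemma 1** *One can select non-randomized Markov policies for $M$ episodes so that, with probability at least $1-1/N$, the resulting visit counts $n_0(z)$ satisfy*
$$F_q^\pi\big((1+n_0)^{-1/2}\big)\le CT^2\Lambda\sqrt{Z/M}\tag{4}$$
*for every policy $\pi$, randomized or not.*

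*Proof* Divide the visits to each cell into stages of lengths $e_1=T$ and $e_{j+1}=\lfloor(1+1/T)e_j\rfloor$. A cell completes at most $CT\Lambda$ stages.

Maintain an index $I(z)$, initially $1$, and always take an action of largest index. Let $Y_t^k$ be the index of the cell visited at time $t$ of episode $k$, and put $Y_T^k=0$. After an episode in which $z=(t,x,u)$ completes stage $j$, set
$$I(z)=\min\Big\{1,\ \frac1{e_j}\sum_{k\text{ in the stage}}Y^k_{t+1}+C_0\sqrt{\Lambda/e_j}\Big\}.$$

Let $r_k(z)=T^{-1}(1+\text{number of visits to }z\text{ before episode }k)^{-1/2}$. Let $W_t^k(x)\in[0,1]$ be the maximal expected total of $r_k$ from $(t,x)$ under $q$. These functions are determined before episode $k$ and are non-increasing in $k$.

Apply Azuma's inequality to the successive visits to a cell. With probability at least $1-1/N$, in every completed stage the average of $W^k_{t+1}(x^k_{t+1})-qW^k_{t+1}(z)$ is at least $-C\sqrt{\Lambda/e_j}$.

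On this event, induction on $k$ gives $I(z)\ge r_k(z)+qW^k_{t+1}(z)$ during episode $k$. Indeed, the right side is at most $1$, and $r_k(z)\le e_j^{-1/2}$ once stage $j$ is complete. For earlier episodes $k'$, the induction hypothesis gives $Y^{k'}_{t+1}\ge W^{k'}_{t+1}(x^{k'}_{t+1})$, and $qW^{k'}_{t+1}\ge qW^k_{t+1}$. Consequently $Y_0^k\ge W_0^{M+1}(x_0)$ for all $k$.

The index computed after stage $j$ is used in at most $(1+1/T)e_j$ visits. The cells with a given $t$ complete at most $CZ\Lambda$ stages, of total length at most $M$. Therefore
$$\sum_kY_t^k\le Z+C\Lambda\sqrt{ZM}+(1+1/T)\sum_kY^k_{t+1}.$$
Iterating over $t$ and using $M\ge Z$ gives $MW_0^{M+1}(x_0)\le CT\Lambda\sqrt{ZM}$, which implies (4). ∎

The learner next runs the same $M$ policies again. Let $\mu(z)$ be the sum of their probabilities of visiting $z$. The exponential Chernoff bounds for adapted indicators show that, with probability at least $1-1/N$, every cell has $n_0(z)\le2\mu(z)+2\Lambda$ and receives at least $\mu(z)/2-2\Lambda$ visits in the second run. It then receives at least
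$$\nu(z)=\max\{0,\lfloor n_0(z)/4-3\Lambda\rfloor\}$$
visits in that run. Define
$$b(z)=\min\{1,\ C_1\Lambda^2\sqrt{T/\nu(z)}\},$$
with $b(z)=1$ if $\nu(z)=0$. Since $1+n_0\le C\Lambda\max\{1,\nu\}$, inequality (4) and the choice of $M$ imply
$$F_q^\pi(b)\le\eta/(2T)\quad\text{for every policy }\pi.\tag{5}$$

The transitions of the second run, and of the regular episodes of Section 4, are *recorded*. We may suppose that each cell $z$ has its own sequence of independent draws from $q(\cdot|z)$, and that its $n$th recorded visit uses the $n$th draw. These sequences are independent of each other and of the first run.

Let $p_n(\cdot|z)$ be the empirical distribution of the first $n$ draws, with $p_0$ fixed arbitrarily. An *empirical kernel* is any kernel of the form
$$p(\cdot|z)=p_{n(z)}(\cdot|z),\qquad \nu(z)\le n(z)\le N.$$
Let $\hat p$ be the empirical kernel with $n=\nu$.

Let $\mathcal C$ be the convex hull of $c^0,\dots,c^m$. For $c\in\mathcal C$ define
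$$U_T^c=0,\qquad Q^c(z)=c(z)+\hat pU^c_{t+1}(z),\qquad U_t^c(x)=\min_uQ^c(t,x,u).$$
These functions take values in $[0,1]$. Let $\varphi^c$ be a non-randomized Markov policy attaining the minima.

**Lemma 2** *With probability at least $1-C/N$, (5) holds and every empirical kernel $p$ has the following properties.*

(a) *$|(p-q)U^c_{t+1}(z)|\le b(z)$ for all $c\in\mathcal C$ and $z=(t,x,u)$.*

(b) *$F_p^{g^*}(b)\le\eta$, and $F_p^{g^*}(c^i)\le\bar\kappa_i+\eta$ for $i=0,\dots,m$.*

(c) *If $n(z)\ge1$ and $\zeta(z)=6\Lambda/n(z)$, then for all $y$,*
$$q(y|z)\le p(y|z)+\sqrt{\zeta(z)p(y|z)}+\zeta(z).$$

*Proof* Condition on a first run for which (5) holds. Every union bound below includes all cells and all sample sizes $1\le n\le N$.

(a) We use Maurey's sampling argument and Dudley's chaining. Put $\|c\|=T\max_z|c(z)|$, so that $|U^c_t-U^{c'}_t|\le\|c-c'\|$. Let $\mathcal C_0=\{0\}$, with $U^0=0$. For $j\ge1$, let $\mathcal C_j$ consist of the averages of $\lceil4^j\Lambda\rceil$ of the functions $c^i$, repetitions allowed. Then $\ln|\mathcal C_j|\le C4^j\Lambda^2$. Sampling the $c^i$ with the weights of $c$ and applying Hoeffding's inequality shows that each $c\in\mathcal C$ is within $2^{-j}$ of $\mathcal C_j$.

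Take $c'\in\mathcal C_j$ and $c''\in\mathcal C_{j-1}$ with $\|c'-c''\|\le3\cdot2^{-j}$. The function $U^{c'}_{t+1}-U^{c''}_{t+1}$ depends only on draws at cells with times greater than $t$. Hoeffding's inequality and a union bound therefore give
$$|(p_n-q)(U^{c'}_{t+1}-U^{c''}_{t+1})(z)|\le C2^{-j}\sqrt{4^j\Lambda^2/n}=C\Lambda/\sqrt n$$
for all such pairs with $j\le\lceil\log_2N\rceil$. Summing along successive approximations of $c$ gives $|(p_n-q)U^c_{t+1}(z)|\le C\Lambda^2/\sqrt n$. The left side is also at most $1$, which proves (a).

(b) Let $\Phi$ be one of the trajectory functions $\sum_tc^i(z_t)$ or $\min\{1,\sum_tb(z_t)\}$. For a state sequence $h$, let $f(h)\in[0,1]$ be the expected value of $\Phi$ when $h$ is continued under $g^*$ and $q$. Telescoping gives
$$E_p^{g^*}\Phi-E_q^{g^*}\Phi=E_p^{g^*}\sum_{t<T}\sum_y\big(p(y|z_t)-q(y|z_t)\big)f(h_ty).$$
There are at most $e^{CT\Lambda}$ functions $y\mapsto f(hy)$, and they do not depend on the draws. By Hoeffding's inequality, every inner sum is at most $b(z_t)/2$ when $b(z_t)<1$. When $b(z_t)=1$, it is trivially at most $b(z_t)$.

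First take $\Phi=\min\{1,\sum_tb(z_t)\}$. The inner sum vanishes once $\sum_{t'\le t}b(z_{t'})\ge1$. Thus
$$E_p^{g^*}\Phi\le\eta/(2T)+\tfrac12E_p^{g^*}\Phi.$$
Since $\sum_tb(z_t)\le T\Phi$, we obtain $F_p^{g^*}(b)\le\eta$. For the other choices of $\Phi$, the telescoping identity now gives $F_p^{g^*}(c^i)\le F_q^{g^*}(c^i)+\eta$.

(c) The lower-tail Chernoff bound and a union bound give $q-\sqrt{\zeta q}\le p$ for all entries. Then $\sqrt q\le\sqrt p+\sqrt\zeta$, and (c) follows. ∎

## 4 Construction of Non-Randomized Policies

In this section we convert a solution of the empirical problem into a policy for the true problem. In Lemmas 3–5, assume (5), and assume that the conclusions of Lemma 2 hold for $\hat p$ and for a given empirical kernel $p$.

Let $g$ solve the finite-horizon problem
$$\min_{g\in G}F_p^g(c^0)\quad\text{subject to}\quad F_p^g(b)\le\eta,\qquad F_p^g(c^i)\le\bar\kappa_i+\eta\quad(1\le i\le m).\tag{6}$$
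By Lemma 2(b), $g^*$ is feasible in (6). Hence $F_p^g(c^i)\le\bar\kappa_i+\eta$ holds for $i=0$ as well.

Put $\tau=\eta/\Lambda$ and
$$\rho(z)=\min\{1,\sqrt{\zeta(z)/\tau}\},$$
where $\zeta(z)=\infty$ if $n(z)=0$. Call a transition $(z,y)$ *light* if $\zeta(z)\le\tau$ and $p(y|z)<\tau$. For a light transition define
$$\sigma(z,y)=\frac{p(y|z)}{p(y|z)+\sqrt{\zeta(z)p(y|z)}+\zeta(z)},$$
and put $\sigma(z,y)=1$ otherwise. Then
$$\sum_y\big(q(y|z)\sigma(z,y)-p(y|z)\big)_+\le2\rho(z).\tag{7}$$
This is trivial if $\zeta(z)>\tau$. Otherwise Lemma 2(c) shows that the light terms vanish and that each remaining term is at most $\sqrt{\zeta p}+\zeta\le2\rho p$. For light transitions, Lemma 2(c) also gives
$$q(y|z)\le3\tau,\qquad q(y|z)(1-\sigma(z,y))\le\sqrt{\zeta(z)\tau}+\zeta(z)\le2\tau\rho(z).\tag{8}$$

For a Markov policy $\varphi$, let $[g,\varphi]$ be the following randomized policy. It starts by following $g$. After a transition $(z,y)$ it continues with $g$ with probability $\sigma(z,y)$, and otherwise switches permanently to $\varphi$. Define
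$$D=E_q^{[g,\varphi]}\sum_{t<T}\rho(z_t)\mathbf 1\{g\text{ is still followed at time }t\}.$$
This number does not depend on $\varphi$.

**Lemma 3** *For every $c\in\mathcal C$,*
$$F_q^{[g,\varphi^c]}(c)\le F_p^g(c)+3\eta+2TD.$$

*Proof* Put $a(t,x,u)=Q^c(t,x,u)-U^c_t(x)\in[0,1]$. For every kernel $p'$ and policy $\pi$, telescoping gives
$$F_{p'}^\pi(c)=U_0^c(x_0)+F_{p'}^\pi(a)+E_{p'}^\pi\sum_{t<T}(p'-\hat p)U^c_{t+1}(z_t).$$
For $p'=q$, the last term is at most $\eta$ by Lemma 2(a) and (5). For $p'=p$ and $\pi=g$, it is at least $-2\eta$ by Lemma 2(a) and (6). It remains to prove that $F_q^{[g,\varphi^c]}(a)\le F_p^g(a)+2TD$.

For a state sequence $h$, let $z_h$ be the cell that $g$ selects after $h$. Define $R$ and $R'$ to be zero at time $T$, and put
$$R(h)=a(z_h)+\sum_yp(y|z_h)R(hy),$$
$$R'(h)=a(z_h)+\sum_yq(y|z_h)\sigma(z_h,y)R'(hy).$$
Then $R(x_0)=F_p^g(a)$. Since $a$ vanishes on the actions of $\varphi^c$, we also have $R'(x_0)=F_q^{[g,\varphi^c]}(a)$. Using $0\le R\le T$ and (7),
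$$(R'-R)(h)\le2T\rho(z_h)+\sum_yq(y|z_h)\sigma(z_h,y)(R'-R)(hy).$$
Iteration gives $(R'-R)(x_0)\le2TD$. ∎

Lemma 3 treats one convex combination at a time. To treat all criteria together, we use exponential weights [7] in $M'=\lceil C_3\Lambda/\eta^2\rceil$ *calibration episodes*, which are not recorded.

In calibration episode $j$, let $\theta^j$ be the probability vector with
$$\theta^j_i\propto\exp\Big(\eta\sum_{j'<j}X_i^{j'}\Big),\qquad i=0,\dots,m.$$
Let $\varphi_j=\varphi^c$ for $c=\sum_i\theta_i^jc^i$. Run $[g,\varphi_j]$ with all its coins tossed beforehand, so that the selected policy belongs to $G$. From the trajectory compute
$$X_i^j=\sum_{t<T}c^i(z_t)-F_p^g(c^i)\in[-1,1].$$

**Lemma 4** *With conditional probability at least $1-N^{-2}$,*
$$\frac1{M'}\sum_jF_q^{[g,\varphi_j]}(c^i)\le\bar\kappa_i+7\eta+2TD,\qquad i=0,\dots,m.\tag{9}$$

*Proof* Hoeffding's lemma, applied to the successive sums of the exponential weights, gives
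$$\max_i\sum_jX_i^j\le\sum_j\theta^j\cdot X^j+\frac{\ln(m+1)}\eta+\frac{\eta M'}2\le\sum_j\theta^j\cdot X^j+\eta M'.$$
By Azuma's inequality, with the stated probability each of the sums $\sum_jX_i^j$ and $\sum_j\theta^j\cdot X^j$ is within $\eta M'$ of the sum of its conditional means. By Lemma 3, the conditional mean of $\theta^j\cdot X^j$ is at most $3\eta+2TD$. Hence the left side of (9) is at most $F_p^g(c^i)+6\eta+2TD$. ∎

We now remove the randomization. Give an independent mark $\omega_h$ to every state sequence $h=(x_0,\dots,x_t)$ with $1\le t<T$. If $(z,y)$ is the last transition of $h$ under $g$, the mark is $0$ with probability $\sigma(z,y)$, and is otherwise uniform on $\{1,\dots,M'\}$.

The policy $g^\omega\in G$ follows $g$ until it first meets a nonzero mark $j$, and follows $\varphi_j$ from then on. Averaged over $\omega$, its trajectory distribution is the uniform mixture of those of the policies $[g,\varphi_j]$.

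**Lemma 5** *If (9) holds, then $E_\omega\bar\ell(g^\omega)\le10\eta+3TD$.*

*Proof* Put $\Delta_i=F_q^{g^\omega}(c^i)-E_\omega F_q^{g^\omega}(c^i)$. Reveal the marks in order of the length of $h$, and consider the Doob martingale of $\Delta_i$. Let $w(h)$ be the probability of $h$ under $g$ and $q$.

The increment at $h$ vanishes unless the last transition $(z,y)$ of $h$ is light and all earlier marks along $h$ are zero. In that case, changing $\omega_h$ changes the criterion by at most $w(h)$. By (8), the increment is bounded in absolute value by $3\tau$, and its conditional variance is at most
$$(1-\sigma(z,y))w(h)^2\le2\tau\rho(z)w(h).$$
Let $W$ be the sum of the right sides over those $h$ whose earlier marks are all zero. Each summand is determined before $\omega_h$ is revealed. Summing first over the last state of $h$ shows that $E_\omega W\le2\tau D$.

Put $\lambda=1/(3\tau)$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $E_\omega\exp(\lambda\Delta_i-\lambda^2W)\le1$, as in [6]. By Jensen's inequality,
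$$E_\omega\max\{0,\Delta_0,\dots,\Delta_m\}\le\frac{\ln(m+2)}\lambda+\lambda E_\omega W\le3\eta+D.$$
Adding (9) proves the lemma. ∎

The quantity $D$ involves only cells that the selected policy visits. A large loss therefore produces observations where they are needed, and this leads to the main result.

**Theorem 1** *There is a learner using non-randomized policies such that, in every problem with a feasible non-randomized policy,*
$$E\mathcal R_N\le CH^4L^6\min\{\sqrt{sKN},\ K^{1/3}N^{2/3}\}.$$

*Proof* We give one procedure for each term of the minimum. The learner uses the one with the smaller bound.

For the second term, take $\eta=(\Lambda^7T^7Z/N)^{1/3}$. We show that
$$E\sum_k\bar\ell(g_k)\le C\eta N.\tag{10}$$
Note that $M=\lceil C_2\eta N\rceil$, so (10) is trivial if $\eta>1$ or $2M>N$. Otherwise, perform the two runs of Section 3. Then repeat the following epoch until the $N$ episodes are used.

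1. Form $p$ from all recorded visits, with counts $n(z)$, and solve (6).
2. Run the $M'$ calibration episodes.
3. Run *regular episodes*, each with $g^\omega$ for newly drawn marks, until the recorded count of some cell $z$ reaches $\max\{1,2n(z)\}$.

If the second run gives fewer than $\nu(z)$ visits to some cell, or if (6) is infeasible, the learner uses an arbitrary policy from then on.

There are at most $\min\{N,Z\Lambda+1\}$ epochs. By Section 3 and Lemma 4, the probability that the learner ever falls back on an arbitrary policy, or that the hypotheses of Lemma 5 fail before some regular episode, is at most $C/N$. Whether those hypotheses hold before a given episode is determined by $q$ and the past. Moreover, the conditional mean of $\sum_t\rho(z_t)$ in a regular episode is at least $D$. Charging $1$ for every other episode, we obtain
$$E\sum_k\bar\ell(g_k)\le2M+(Z\Lambda+1)M'+10\eta N+3T\,E\sum_{\text{regular }k}\ \sum_{t<T}\rho(z^k_t)+C.$$

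If the $j$th recorded visit to $z$ occurs in a regular episode, then $j=1$ or $n(z)\ge j/2$. In both cases $\rho(z)\le C\Lambda/\sqrt{\eta j}$. By (3), the fourth term is at most $CT\Lambda\sqrt{ZNT/\eta}$. With our choice of $\eta$, every term is at most $C\eta N$. This proves (10), and (2) gives
$$E\mathcal R_N\le CT^{11/3}\Lambda^{7/3}K^{1/3}N^{2/3}\le CH^4L^6K^{1/3}N^{2/3}.$$

For the first term, record every episode and let $n(z)$ be the current counts. Hoeffding's inequality and a union bound over subsets of $S$ show that, with probability at least $1-1/N$, the true kernel always belongs to the set of kernels $p'$ satisfying
$$\|p'(\cdot|z)-p_{n(z)}(\cdot|z)\|_1\le C\sqrt{s\Lambda/(1+n(z))}\quad\text{for all }z.$$
In each episode, choose $p'$ in this set and $g\in G$ to minimize $F_{p'}^g(c^0)$ subject to $F_{p'}^g(c^i)\le\bar\kappa_i$ for $i\ge1$. On the above event, $(q,g^*)$ is an admissible choice. Telescoping then gives
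$$\bar\ell(g)\le E_q^g\sum_{t<T}\|p'(\cdot|z_t)-q(\cdot|z_t)\|_1.$$
By (2) and (3), $E\mathcal R_N\le CT^2\sqrt{s\Lambda KN}$. ∎

*Remark 1* One of $g_1,\dots,g_N$, chosen uniformly, has expected loss $E\mathcal R_N/N$. By Markov's inequality, a non-randomized policy with loss at most $\varepsilon\le1$ is therefore found, with probability at least $2/3$, in $K\varepsilon^{-2}\min\{s,1/\varepsilon\}$ episodes, up to logarithms and a power of $H$.

*Remark 2* Problem (6) is the finite-horizon problem of [4] with several constraints. It is a minimum over a finite set, and we make no claim about the time needed to solve it.

## 5 Randomized Policies

In this section only, replace $G$ by the set of all randomized policies, both in the definitions of $V$ and $g^*$ and in the learner's choices. Thus (1) is evaluated at the randomized policy. The proof below uses the method of counting sample-size profiles from [17].

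**Theorem 2** *There is a learner using randomized policies such that, in every feasible problem,*
$$E\mathcal R_N\le CH^4L^6\sqrt{mKN}.$$

*Proof* We may assume $N\ge K$, since $\mathcal R_N\le HN$. Record all episodes. Let $n(z)$ be the visit count rounded down to a power of two, or $0$ for an unvisited cell. Call the vector $n$ the *profile*, and put $p(\cdot|z)=p_{n(z)}(\cdot|z)$.

Let $\Theta$ be a $1/N$-net, in the $\ell_1$ norm, of the probability vectors on $\{0,\dots,m\}$, with $\ln|\Theta|\le Cm\Lambda$. Let $V^\theta_t$ be the true optimal value function for $\sum_i\theta_ic^i$, and redefine
$$b(z)=\min\{1,C\sqrt{m\Lambda/n(z)}\}.$$
With probability at least $1-1/N$, we have $|(p-q)V^\theta_{t+1}(z)|\le b(z)$ for all $\theta\in\Theta$, all cells, and all profiles.

Let $\varphi^\theta$ be optimal for the kernel $p$ and the cost $\sum_i\theta_ic^i-b$, computed by backward induction with a fixed rule for ties. Let $f^{\theta,i}_t\in[-T,1]$ be its value function for $p$ and $c^i-b$. On the above event, backward induction gives
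$$\sum_i\theta_if_0^{\theta,i}(x_0)\le V_0^\theta(x_0)\le\sum_i\theta_i\bar\kappa_i.$$
By the net property and the minimax theorem, some distribution on $\Theta$ has $E_\theta f_0^{\theta,i}(x_0)\le\bar\kappa_i+2T/N$ for all $i$. The learner minimizes the left side for $i=0$ subject to the inequalities for $i\ge1$, and uses the corresponding mixture $\pi$ of the policies $\varphi^\theta$. Telescoping gives
$$\bar\ell(\pi)\le2T/N+F_q^\pi(b+e),\qquad e(z)=\max_{\theta,i}|(p-q)f^{\theta,i}_{t+1}(z)|.$$
By (3), the sum of $b$ over all visits is at most $C\sqrt{m\Lambda ZNT}$. It remains to bound the sum of $e$.

The successive profiles lie in a maximal chain of the coordinatewise order. There are at most $Z^{Z\Lambda}$ such chains, each with at most $Z\Lambda+1$ elements. Fix a chain, a time $t$, and a power of two $n\le N$. For cells $z$ at time $t$, put
$$\xi(z)=\frac{\sqrt n}T\max|(p_n-q)f^{\theta,i}_{t+1}(z)|,$$
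where the maximum is over $\theta$, $i$, and the profiles of the chain.

These at most $e^{Cm\Lambda}$ functions depend only on draws at cells with times greater than $t$. Given those draws, the variables $\xi(z)$ are independent, and Hoeffding's inequality gives $E\exp(\xi(z)^2/4)\le e^{Cm\Lambda}$. Markov's inequality and a union bound show that, with probability at least $1-1/N$,
$$\sum_z\xi(z)^2\le CmZ\Lambda^2$$
for every chain, every $t$, and every $n$.

Take a chain containing the realized profiles. Let $v(z)\le n$ be the number of visits to $z$ while its profile entry is $n$. For the given $t$ and $n$, these visits contribute at most
$$\sum_zv(z)\frac{T\xi(z)}{\sqrt n}\le T\sum_z\sqrt{v(z)}\,\xi(z)\le CT\Lambda\sqrt{mZN}$$
to the sum of $e$. There are at most $T\Lambda$ pairs $(t,n)$, and first visits contribute at most $2TZ$. The exceptional events contribute at most $CT^2$ to the expectation. By (2), $E\mathcal R_N\le CT^{7/2}\Lambda^2\sqrt{mKN}$. ∎

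## 6 Example

In this section we give an example showing that the rate in Theorem 1 cannot be improved. The threshold lies in a gap between subset sums of a nearly uniform distribution. One action has a distribution that is uneven enough to fill the gap, and this action is hard to recognize.

Let $r$ be a sufficiently large integer and let $n\ge r^3$. Put
$$k=2\lceil\log_2r\rceil,\qquad \alpha=\sqrt{kr/(11n)}\le1.$$
For $\xi\in[-1,1]^r$, define a distribution on $\{1,\dots,r\}\times\{+,-\}$ by
$$q_\xi(j,\pm)=\frac{1\pm\alpha\xi_j}{2r}.$$
The next lemma uses moment matching, as in the estimation of an $\ell_1$ norm [1] and in tolerant testing [2].

**Lemma 6** *There are numbers $0<a\le k^{-1/2}$ and $\gamma\ge k^{-3/2}$, and finitely supported distributions $P_0,P_1$ of $\xi$, with the following properties.*

(a) *The average $r^{-1}\sum_j|\xi_j|$ is at least $a$ under $P_1$, and at most $a-3\gamma/4$ under $P_0$.*

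(b) *Draw $\xi$ from $P_0$ or from $P_1$, and then take $n$ independent observations from $q_\xi$. The two resulting distributions are at total variation distance at most $1/20$.*

*Proof* Let $X$ be the sum, and $\chi$ the product, of $k$ independent uniform signs. Consider the two distributions of $X/k$ given $\chi=1$ and given $\chi=-1$. Since $E[X^l\chi]=0$ for $l<k$, their moments of order less than $k$ agree. Both have second moment $1/k$.

For an even integer $v$, the expression $(|v+2|+|v-2|-2|v|)/4$ is $1$ if $v=0$ and is $0$ otherwise. Averaging first over two of the signs therefore gives
$$\big|E[|X|\chi]\big|=2^{-(k-2)}\binom{k-2}{(k-2)/2}\ge\frac1{2\sqrt k}.$$
Label the two distributions so that their mean absolute values are $a_0<a_1$. Then $\gamma=a_1-a_0\ge k^{-3/2}$ and $a_1\le k^{-1/2}$. Put $a=a_1-\gamma/8$.

First let the coordinates of $\xi$ be independent, all with one of these two distributions. The indices $j$ of the observations are uniform and independent of $\xi$. Given the indices, the sign sequences belonging to different $j$ are independent.

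If $j$ occurs $n_j$ times, its signs $\epsilon_1,\dots,\epsilon_{n_j}$ have density $E\prod_i(1+\alpha\xi_j\epsilon_i)$ with respect to uniform signs. Expand this product. By Parseval's identity and the Cauchy–Schwarz inequality, the total variation distance between the two cases is at most
$$\Big(\sum_{l\ge k}\binom{n_j}l\alpha^{2l}\Big)^{1/2}.$$
For $l\ge k$,
$$E\binom{n_j}l\alpha^{2l}\le\frac{(n\alpha^2/r)^l}{l!}=\frac{(k/11)^l}{l!}\le4^{-l}.$$
Jensen's inequality and summation over $j$ bound the total distance by $2r2^{-k}\le2/r$.

Obtain $P_i$ by conditioning on $|r^{-1}\sum_j|\xi_j|-a_i|\le\gamma/8$. This gives (a). By Chebyshev's inequality, each discarded event has probability at most $64k^2/r$. The distance is now at most $(2+128k^2)/r$, which is at most $1/20$ for large $r$. ∎

The MDP has an initial state $x_0$ with $K_0$ actions, the $2r$ states $(j,\pm)$, and two absorbing states. Action $u$ at $x_0$ has transition distribution $q_{\xi^u}$, where $\xi^u$ is unknown. Each state $(j,\pm)$ has two actions, which lead to the two absorbing states. The costs $(d_0,d_1)$ are $(1,0)$ and $(0,1)$ in the absorbing states and are zero elsewhere. Both discount factors equal $\beta\ge1/2$. Put
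$$B=\frac{\beta^2}{1-\beta}\ge\frac H4,\qquad \kappa_1=B\Big(\frac12+\frac{\alpha a}2\Big).$$
A non-randomized policy consists of an action $u$ at $x_0$ and the set $I$ of states that it sends to the second absorbing state. Its costs are
$$J_1=Bq_{\xi^u}(I),\qquad J_0=B-J_1.$$
The problem is always feasible, since $I$ may be empty.

**Lemma 7** *Suppose that $\xi^{u^*}$ is in the support of $P_1$ for some action $u^*$. Then every non-randomized policy whose first action $u$ has $\xi^u$ in the support of $P_0$ has loss at least $B\alpha\gamma/4$.*

*Proof* For $u^*$, start with the set containing the less probable state of each couple $(j,+),(j,-)$. Its probability is at most $1/2$. Exchange the states of the couples one at a time. Each exchange adds at most $\alpha/r\le\alpha\gamma/8$, and the final probability is at least $\kappa_1/B$. Hence some feasible policy has $J_1\ge\kappa_1-B\alpha\gamma/8$, and
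$$V\le B-\kappa_1+B\alpha\gamma/8.$$

Since $\alpha a\le1/(2r)$, the distance from $\kappa_1/B$ to the multiples of $1/(2r)$ is $\alpha a/2$. For the action $u$, Lemma 6(a) shows that $q_{\xi^u}(I)$ is within $\alpha a/2-3\alpha\gamma/8$ of $|I|/(2r)$. Thus $|J_1-\kappa_1|\ge3B\alpha\gamma/8$. Either the constraint is violated by this amount, or $J_0-V\ge B\alpha\gamma/4$. ∎

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $\beta\in[1/2,1)$, $C\le s\le K$, and $N\ge CK$. For every learner using non-randomized policies, there is a feasible problem with at most $s$ states, at most $K$ state-action pairs, one constraint, and common discount factor $\beta$, in which*
$$E\mathcal R_N\ge\frac{H\,\psi(s,K,N)}{C\ln N}.$$
*If the learner recommends a non-randomized policy after the $N$ episodes, then in some such problem its loss is at least $H\psi(s,K,N)/(CN\ln N)$ with probability at least $4/5$.*

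*Proof* Take
$$K_0=\lceil K/2\rceil,\qquad r=\lfloor\min\{s/10,(N/K)^{1/3}\}\rfloor,\qquad n=\lceil10N/K_0\rceil.$$
The example then has the required size, and $r^3\le n\le21N/K\le N/2$.

Choose $u^*$ uniformly. Draw $\xi^{u^*}$ from $P_1$ and the other vectors independently from $P_0$. Compare this with an auxiliary experiment, independent of the choice of $u^*$, in which all vectors are drawn independently from $P_0$.

An episode reveals only one observation from the distribution of its first action. By Lemma 6(b), we can couple the experiments so that the learner's coins and the observations of all actions other than $u^*$ agree, while the first $n$ observations of $u^*$ agree with probability at least $19/20$.

In the auxiliary experiment, at most $K_0/10$ actions are used more than $n$ times, and one action begins the recommended policy. Therefore, with probability at least
$$1-\frac1{20}-\frac1{10}-\frac1{K_0}\ge\frac45,$$
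the two runs coincide, $u^*$ is used at most $n$ times, and it does not begin the recommended policy. On this event, Lemma 7 shows that the recommended policy and at least $N/2$ of the policies used have loss at least
$$\frac{B\alpha\gamma}4\ge\frac H{Ck}\sqrt{\frac rn}\ge\frac{H\,\psi(s,K,N)}{CN\ln N}.$$
Each assertion thus holds on average over finitely many problems, and hence for one of them. ∎

For a fixed discount factor of at least $1/2$, Theorems 1 and 3 determine the minimax regret of non-randomized policies up to logarithmic factors, throughout the range of Theorem 3. With one constraint, it exceeds the bound of Theorem 2 for randomized policies by the factor $\min\{s^{1/2},(N/K)^{1/6}\}$, again up to logarithmic factors.
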